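# On Turning Values into Safe Strategies for zs-POSGs

Claude

*Autonomous unpublished manuscript*

### Abstract

*In an MDP or a POMDP, acting greedily on approximately optimal values is approximately optimal. In finite-horizon 2-player zero-sum partially observable stochastic games (zs-POSGs), acting greedily on the values of occupancy states can be exploited. We determine how precise these values must be for any efficient method to avoid this. Let returns lie in $[0,1]$, let $H$ be the horizon, and let $d$ bound the number of history-action pairs of a player given the public information. We show that (i) values known within $\delta\le\epsilon$ at every occupancy state yield an online strategy of exploitability $O(H\epsilon)$, at a cost per move of a polynomial times $\exp(O(d\delta\ln(1/\epsilon)/\epsilon))$, which is polynomial when $\delta\le\epsilon/d$; (ii) for each $\kappa\in(0,1)$, there are explicit games whose values and local games can be solved everywhere within $d^{\kappa-1}$ in polynomial time, but in which exploitability $1-\kappa$ cannot be achieved in polynomial time unless NP = RP; and (iii) when values and rewards are given by oracles, exploitability below $\epsilon$ can require $\exp(\Omega(d\delta/\epsilon))$ queries, even if entropy-regularized values are also available.*

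### Keywords

POSG; Bellman's optimality principle; occupancy state; safe strategy; approximate dynamic programming; NP-hardness.

## 1 Introduction

Dynamic programming is useful because values can be turned into decisions. In an MDP or a POMDP, a one-step lookahead on values known within $\delta$ loses at most $2\delta$ per step, however large the problem is [24]. The same holds for the central planner of a Dec-POMDP, provided it can solve its one-step problems. One may thus approximate the value function by any means, and worry about acting afterwards.

Buffet et al. [5] brought Bellman's optimality principle to general zs-POSGs by defining the optimal value function $V^*$ over *occupancy states*. A warning at the head of their paper points out that the method delivers values, and not a *safe* strategy, *i.e.*, one that holds up against every opponent. Later solvers obtain safety by computing richer objects, such as vectors of values or stored strategies, or by regularizing the game. This leaves open the question that the warning raises: is a good approximation of $V^*$ enough to play well?

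This paper shows that the answer depends on a precision threshold. Take a finite-horizon game with returns in $[0,1]$, and let its *width* $d$ be the largest number of history-action pairs of a player that are compatible with one public history. Suppose that $V^*$ can be evaluated within $\delta$ at every occupancy state.

- With time exponential in $d$, one can lose only $O(\delta)$ per step. In time polynomial in the size of the game and $1/\delta$, one can lose only $O(d\delta)$ per step (Theorem 1).
- Unless NP = RP, the factor $d$ cannot be lowered to $d^{1-\kappa}$ for any $\kappa>0$. This holds in games where the planner's local games are easy too, and where a single action is hidden (Theorem 2).
- In the oracle model, the trade-off between these two regimes is optimal up to a logarithmic factor in the exponent. Access to regularized values does not improve it (Theorem 3).

Approximate values therefore always *determine* safe play, but extracting it can be NP-hard even when their error is almost as small as $1/d$.

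After related work and background (Sections 2 and 3), Section 4 derives the algorithm. Section 5 introduces games in which an exploiting strategy leaves almost no trace in $V^*$, and Section 6 uses them to prove both lower bounds.

## 2 Related Work

**Value functions on occupancy states.** Wiggers et al. [27] proved concavity and convexity properties of $V^*$, and Buffet et al. [5] used its Lipschitz continuity in a heuristic search. Delage et al. [8] made that search safe by storing value vectors and strategies in its bounds. Escudie et al. [12] express what a player can still guarantee as an optimum, over all occupancy states compatible with her decisions, of past rewards plus $V^*$. This already shows that $V^*$ determines safe play. Our concern is the cost of recovering such play when $V^*$ is only approximated.

**Safe re-solving.** Poker solvers handle safety with one counterfactual value per opponent history [6, 19, 20], a device related to De Meyer's dual game [9]. These vectors are supergradients of $V^*$ [4, 16], and the associated guarantees assume that they can be approximated. Section 4 follows the continual re-solving scheme of [20], but has to build the vectors from inexact scalars. Corollary 1 shows that approximating them can be much harder than approximating $V^*$.

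**Regularization.** Sokota et al. [25] show that, with an entropy-regularized objective, exact equilibria of the planner's game induce the regularized equilibrium of the original game. Theorem 3 limits the precision at which any method based on such values can work.

**Optimization with inexact values.** Applegate and Kannan [1] sample from nearly log-concave densities, and Belloni et al. [2] minimize a convex function in dimension $d$ within $O(\epsilon)$ from evaluations accurate to $\epsilon/d$. Nesting two such optimizers would lose $d^2$. We keep the loss linear by combining the sampler with exponential weights [7, 13]. Query lower bounds for generic convex functions appear in [21, 23]. Our lower bounds must also realize the hard function as the value of a game, and withstand queries at all of its time steps.

**Hardness techniques.** Dobzinski and Vondrák [10] turned value-query lower bounds for submodular optimization into NP-hardness using list decoding and unique satisfiability [26], and we borrow this idea. We also use Lipton's fingerprinting of a streamed witness [17] and folded Reed–Solomon codes [14, 15]. Planted sets appear in Dughmi's hardness results for signaling in zero-sum games [11].

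## 3 Background

A zs-POSG is given by

- a finite state set $\mathcal S$, an initial distribution $b_0$ and a finite horizon $H$;
- for each player $i\in\{1,2\}$, finite action sets $\mathcal A^i_\tau$, for $0\le\tau<H$, and a finite observation set $\mathcal Z^i$;
- transition probabilities $P_\tau(s',z^1,z^2\mid s,a^1,a^2)$ and rewards $r_\tau(s,a^1,a^2)$, into which any discount factor is absorbed.

Player 1 (she) maximizes the expected total reward and player 2 (he) minimizes it. The two observations may share a component, called the *public signal*. This signal may be constant, so that no observability assumption is made. We use the following notions.

- **Histories.** $\theta^i$ is the sequence of actions and observations of player $i$, and $h$ is the sequence of public signals. A triple $(s,\theta^1,\theta^2)$ is *feasible* if it has positive probability under uniformly random play. $\Theta^i(h)$ is the set of feasible histories of $i$ with public part $h$.
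- **Normalization.** From every feasible triple, the sum of the remaining rewards always lies in $[0,1]$. Replacing this sum by one minus itself exchanges the players.
- **Occupancy states.** $O_\tau$ is the set of all distributions $o$ over feasible triples at step $\tau$, each given by listing its support and probabilities. $o_0$ is the one induced by $b_0$.
- **Decision rules.** A rule $\beta^i$ maps histories to distributions over actions. We write $r(o,\beta^1,\beta^2)$ for the expected reward and $T(o,\beta^1,\beta^2)$ for the next occupancy state.
- **Values.** $V_\tau(o,\sigma^1,\sigma^2)$ is the expected remaining reward from $o$ under strategies $\sigma^1,\sigma^2$, which by Kuhn's theorem may be mixed or behavioral. We set $V^*_\tau(o)=\max_{\sigma^1}\min_{\sigma^2}V_\tau(o,\sigma^1,\sigma^2)$ and $V^*_H=0$.
- **Local games.** The local game at $o$ has payoff $Q^*_\tau(o,\beta^1,\beta^2)=r(o,\beta^1,\beta^2)+V^*_{\tau+1}(T(o,\beta^1,\beta^2))$.
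- **Width.** $d$ is the maximum of $|\Theta^i(h)|\,|\mathcal A^i_\tau|$ over $i$, over $\tau<H$ and over public histories $h$ of length $\tau$.

A **$\delta$-estimator** is a function $\hat V$ with $|\hat V_\tau(o)-V^*_\tau(o)|\le\delta$ for all $\tau$ and all $o\in O_\tau$. No continuity or convexity is required of it.

The **exploitability** of $\sigma^1$ is $V_0^*(o_0)-\min_{\sigma^2}V_0(o_0,\sigma^1,\sigma^2)$, and symmetrically for player 2. A randomized procedure that selects actions during play defines a mixed strategy. Its first $t$ steps are **$e$-safe** if some continuation, possibly depending on the random bits used so far, completes them into a strategy of exploitability at most $e$. For $t=H$, this just means that the procedure has exploitability at most $e$.

## 4 Playing Safely from an Estimator

We take the viewpoint of player 1. She maintains a lower bound on her future reward for each history of her opponent. At each step she (i) finds a decision rule that almost honors these bounds, and (ii) finds bounds for the next step.

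### 4.1 Frames and Promises

A *frame* at step $\tau$ is a set $I$ of histories of player 2 together with, for each $\theta\in I$, an occupancy state $c_\theta$ in which his history is $\theta$. It records his conditional beliefs when player 1's past rules are known. For $y\in\Delta(I)$ and a continuation strategy $\sigma$ of player 1, let

$$o(y)=\sum_{\theta\in I}y_\theta c_\theta,\qquad B_\sigma(\theta)=\min_{\sigma^2}V_\tau(c_\theta,\sigma,\sigma^2)\in[0,1].$$

A *promise* is a vector $\nu\in\mathbb R^I$. It is *attainable* if $B_\sigma\ge\nu$ for some $\sigma$. The next two lemmas restate standard duality facts [9, 27] in the form we need.

**Lemma 1** (Proof in App. A.1). *For all $y\in\Delta(I)$, $V^*_\tau(o(y))=\max_\sigma\langle y,B_\sigma\rangle$. A promise $\nu$ is attainable if and only if $\langle y,\nu\rangle\le V^*_\tau(o(y))$ for all $y\in\Delta(I)$.*

Now let $I\subseteq\Theta^2(h)$ and $\nu\in[0,1]^I$. For a rule $\beta$ of player 1 on $\Theta^1(h)$ and $y\in\Delta(I\times\mathcal A^2_\tau)$, define

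$$F(\beta,y)=\sum_{\theta,a}y_{\theta,a}\big[r(c_\theta,\beta,a)-\nu(\theta)\big]+V^*_{\tau+1}\Big(\sum_{\theta,a}y_{\theta,a}T(c_\theta,\beta,a)\Big).$$

One call to a $\delta$-estimator evaluates $F$ within $\delta$.

Once $\beta$ is fixed, conditioning on the next observation $z$ of player 2 gives

$$T(c_\theta,\beta,a)=\sum_z p(z\mid\theta,a)\,c'_{\theta az}.$$

The histories $\theta az$ with $p(z\mid\theta,a)>0$ form a frame $I'$, whose mixtures we denote by $o'(y)$. It splits into frames $I'_w$, one per public signal $w$.

**Lemma 2** (Proof in App. A.1).

1. *$F$ takes values in $[-1,1]$, is concave in $\beta$ and is convex in $y$.*
2. *If $\nu$ is attainable, then $\max_\beta\min_yF(\beta,y)\ge0$.*
3. *If $\min_yF(\beta,y)\ge-6\epsilon$, then some $\mu\in[0,1]^{I'}$ satisfies*

$$r(c_\theta,\beta,a)+\sum_zp(z\mid\theta,a)\,\mu(\theta az)\ge\nu(\theta)-6\epsilon\quad\text{for all }\theta,a,\tag{A}$$

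$$\langle y,\mu\rangle\le V^*_{\tau+1}(o'(y))\quad\text{for all }w\text{ and all }y\in\Delta(I'_w).\tag{B}$$

### 4.2 Maximin Computation with Inexact Payoffs

The estimated payoff need not be concave or convex, and we have no access to gradients. The following lemma deals with both difficulties.

**Lemma 3** (Proof in App. A.2). *Let $K^1$ and $K^2$ be products of simplices with at most $d$ coordinates each. Let $F:K^1\times K^2\to[0,1]$ be concave-convex, and let $|\hat F-F|\le\delta$. For $\epsilon,\xi\in(0,\frac12]$, a randomized algorithm returns $(\bar x,\bar y)$ such that, with probability at least $1-\xi$,*

$$\max_xF(x,\bar y)-\min_yF(\bar x,y)\le\epsilon+4\delta .$$

*It uses $\mathrm{poly}(d,1/\epsilon,\ln(1/\xi))\cdot\exp(O(d\delta\ln(1/\epsilon)/\epsilon))$ operations and evaluations of $\hat F$.*

We call this algorithm **Saddle**. If $F$ takes values in $[-1,1]$ and $\delta\le\epsilon$, applying it to $(F+1)/2$ gives a gap of at most $6\epsilon$. If $K^1$ is a point, it minimizes a convex function.

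### 4.3 Algorithm

Algorithm 1 first calls Saddle to choose a rule. It then solves (A) and (B) approximately by perceptron updates, calling Saddle again to look for violated inequalities (B).

> **Algorithm 1.** Start with the frame $\{o_0\}$ and the promise $\nu=\max\{0,\hat V_0(o_0)-\delta\}$. At each step $\tau$:
>
> 1. Run Saddle on $F$ to obtain $\beta$. Compute $p$ and the frames $I'_w$.
> 2. Set $\mu=0$. If $\tau<H-1$, repeat the following at most $\lceil|I'|/\epsilon^2\rceil+1$ times.
>    - If an inequality (A) is violated by more than $\epsilon$, select it.
>    - Otherwise, for each $w$, run Saddle to obtain an approximate minimizer $y_w$ of $f_w(y)=V^*_{\tau+1}(o'(y))-\langle y,\mu\rangle$ on $\Delta(I'_w)$. If the estimate of some $f_w(y_w)$ is below $-2\epsilon$, select inequality (B) for $y_w$.
>    - If nothing is selected, exit the loop. Otherwise write the selected inequality as $\langle n,\mu\rangle\le\text{const}$, where $n$ or $-n$ is a probability vector. Replace $\mu$ by the projection of $\mu-\epsilon n$ onto $[0,1]^{I'}$.
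> 3. Set $\nu'=\max\{0,\mu-9\epsilon\}$, coordinatewise.
> 4. Play according to $\beta$. On receiving the public signal $w$, continue with the frame $I'_w$ and the restriction of $\nu'$ to it.

The failure probability $\xi$ is set to $\epsilon/2$ divided by the largest possible number of calls to Saddle in one step.

### 4.4 Safety

**Theorem 1.** *Consider a normalized zs-POSG of width $d$, a $\delta$-estimator, and $\epsilon\in(0,\frac12]$ with $\delta\le\epsilon$. For every $1\le t\le H$, the first $t$ steps of Algorithm 1 are $19t\epsilon$-safe. In particular, its exploitability is at most $19H\epsilon$. Each step makes at most*

$$\mathrm{poly}(d,|\mathcal Z^2|,1/\epsilon)\cdot\exp\!\Big(O\Big(\frac{d\delta}{\epsilon}\ln\frac1\epsilon\Big)\Big)$$

*calls to the estimator. Its running time is this bound times a polynomial in the size of the game, and it reads only $P_\tau$ and $r_\tau$. If $\delta\le\epsilon/d$, the time per step is polynomial in the size of the game and $d/\epsilon$.*

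*Proof.* Since $|I'|\le d|\mathcal Z^2|$ and $|I'_w|\le d$, the cost follows from Lemma 3.

*One step.* Suppose that $\nu$ is attainable and that no call to Saddle fails during this step. By Lemma 2, $\min_yF(\beta,y)\ge-6\epsilon$, so some $\mu^*\in[0,1]^{I'}$ satisfies (A) and (B).

Every selected inequality is violated by more than $\epsilon$, so $\langle n,\mu-\mu^*\rangle>\epsilon$. As $\|n\|_2\le1$, each update lowers $\|\mu-\mu^*\|_2^2$ by more than $\epsilon^2$. This quantity starts at no more than $|I'|$, so the loop ends with nothing selected.

At that point, (A) holds up to $\epsilon$, and $\min f_w\ge-2\epsilon-\delta-6\epsilon\ge-9\epsilon$ for each $w$. By Lemma 1, $\mu-9\epsilon$ is attainable in each frame $I'_w$. Since $B_\sigma\ge0$, so is $\nu'$. Moreover,

$$r(c_\theta,\beta,a)+\sum_zp(z\mid\theta,a)\,\nu'(\theta az)\ge\nu(\theta)-16\epsilon\quad\text{for all }\theta,a.\tag{1}$$

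At the last step, (B) forces $\mu^*=0$, and the same conclusions hold with $\nu'=0$.

*The whole play.* The initial promise $\nu_0$ is attainable and is at least $V_0^*(o_0)-2\epsilon$. Fix any strategy of player 2. Lines 1–3 depend only on the public history and on independent random bits. By induction, conditionally on these bits and on his history $\theta$, the current triple has law $c_\theta$.

Let $J_\tau$ be the reward collected before step $\tau$, plus the promise for player 2's actual history at step $\tau$. Let $\zeta$ be the first step before $t$ in which a call fails, with $\zeta=t$ if there is none. Whether a call fails is decided before the actions of that step are drawn, so (1) gives $\mathbb E[J_\zeta]\ge\nu_0-16t\epsilon$.

If no call fails, let player 1 continue at step $t$ with a strategy attaining her promise. Her conditional expected return is then at least $J_t$. A failure has probability at most $t\epsilon$, and in that case her return is at least $J_\zeta-1$, because remaining rewards sum to at least 0 and promises are at most 1. Her expected return is thus at least $V^*_0(o_0)-(17t+2)\epsilon$. ∎

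## 5 Hiding Games

We now construct games in which player 1 has a strong deviation that only works if she spreads her first action over many points of a particular set. Occupancy states that do not already point to this set have a value close to zero.

A *hiding game* is specified by a set $D$ of $N$ *locations*, integers $L,g\ge1$ and, for each *message* $m\in\{0,1\}^L$, a set $S_m\subseteq D$ and a *label* $\ell(m)\in D$. One player moves at each step, the other having a single action.

- At step 0, player 1 secretly chooses a location $j$.
- At step 1, player 2 publicly chooses $b\in D$.
- At steps $2,\dots,L+1$, player 1 publicly sends a message $m$, one bit at a time.
- At each of the last $g$ steps, player 2 publicly names a location, and receives no feedback.

The only reward comes at the last step. It is 1 if $j\in S_m$, $j$ has not been named, and $b\ne\ell(m)$. Otherwise it is 0. The horizon is $H=L+g+2$ and the width is $d=2N$.

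For $\tau\ge1$, an occupancy state is a distribution $o(j,h)$. We denote its marginal on $D$ by $x_o$. Later decision rules do not change this marginal. For $x\in\mathbb R_+^D$ and $E\subseteq D$, let

$$\operatorname{trim}_k(x;E)=\min_{|J|\le k}\ \sum_{j\in E\setminus J}x_j$$

be the mass left in $E$ after removing its $k$ heaviest points. This function of $x$ is nondecreasing and superadditive.

The game is *isolated* if there is a message $m^*$ such that $|S_m|\le g$ for all $m\ne m^*$. We then write $S^*=S_{m^*}$ and $\ell^*=\ell(m^*)$.

**Lemma 4** (Proof in App. A.3). *In an isolated hiding game, the following hold.*

1. *For $L+2\le\tau<H$, $V^*_\tau(o)=\sum_h\operatorname{trim}_{H-\tau}(o(\cdot,h);E_h)$. The sum is over histories with $b\ne\ell(m)$, and $E_h$ is the set of points of $S_m$ not yet named. Naming a heaviest point of $E_h$ is optimal in the local game.*
2. *For $2\le\tau\le L+2$,*
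$$V^*_\tau(o)=\sum_h\operatorname{trim}_g(o(\cdot,h);S^*)\le\operatorname{trim}_g(x_o;S^*).$$
*The sum is over histories with $b\ne\ell^*$ whose bits form a prefix of $m^*$. While bits remain, sending the next bit of $m^*$ is optimal in the local game.*
3. *$V_0^*$ and $V_1^*$ are identically zero, and $b=\ell^*$ is optimal at step 1.*
4. *If $|S^*|>g$, any strategy of player 2 that chooses $\ell^*$ with probability $p$ has exploitability at least $(1-p)(1-g/|S^*|)$.*

Safety thus requires player 2 to find $\ell^*$. Yet, before the naming phase, a value can only be large if its occupancy state singles out many points of $S^*$. Indeed, for any distribution $x$ and $\alpha>0$,

$$\operatorname{trim}_g(x;S^*)>\alpha\ \Longrightarrow\ |S^*\cap W|>g,\quad\text{where }W=\{j:x_j>\alpha/|S^*|\},\tag{2}$$

because the $(g+1)$-th heaviest point of $S^*$ must then belong to $W$. Note that $|W|<|S^*|/\alpha$.

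## 6 Lower Bounds when $\delta\gg\epsilon/d$

### 6.1 Explicit Games

**Theorem 2.** *Fix $\kappa\in(0,1)$. There is a family of normalized zs-POSGs, given by explicit tables, with deterministic dynamics, value 0 and horizon $H\le d^\kappa$, in which only player 1's first action is hidden, and which has the following properties.*

1. *A deterministic algorithm, given a game of the family, a step $\tau$ and any $o\in O_\tau$, computes in polynomial time $V_\tau^*(o)$ within $d^{\kappa-1}$. It also computes a decision rule for the moving player that is $d^{\kappa-1}$-optimal in the local game at $o$.*
2. *Unless NP = RP, no randomized polynomial-time procedure for player 2 has $(1-\kappa)$-safe first two steps in all games of the family.*

Every strategy has exploitability at most 1, so the second item excludes any guarantee bounded away from the trivial one.

**The code.** Let $\varphi$ be a CNF formula with $n$ variables and $M$ clauses. Let $f=\lceil4/\kappa\rceil\ge5$, and let $q$ be the least prime above $(C(n+M))^{2f}$, where $C$ depends only on $\kappa$. Set

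$$D=\mathbb F_q^{f+1},\qquad N=q^{f+1},\qquad t=\lceil q^{1-1/f}\rceil,\qquad g=fnt,\qquad L=nM.$$

For $C\ge2f$ we have $g\le q^{1-1/(2f)}$. We can therefore take $C$ large enough that

$$q>10,\quad g\le\kappa q/2,\quad 4g\log_2N<q,\quad L+g+2\le q,\quad q(1-\kappa/2)^q\le\tfrac12.\tag{3}$$

Let $\omega$ generate $\mathbb F_q^\times$. For an assignment $v\in\{0,1\}^n$, let $p_v(X)=\sum_{i=1}^nv_iX^{i-1}$ and

$$C_v(u)=\big(u,\,p_v(u),\,p_v(\omega u),\dots,p_v(\omega^{f-1}u)\big),\qquad C_v=\{C_v(u):u\in\mathbb F_q\}.$$

Each $C_v$ has $q$ points, and two distinct ones share fewer than $n$. The next lemma is a case of list recovery for folded Reed–Solomon codes [14, 15].

**Lemma 5** (Proof in App. A.4). *Given $W\subseteq D$ with $|W|<q^{f-1}$, all $v$ with $|C_v\cap W|>g$ can be listed in deterministic time $\mathrm{poly}(N)$.*

**The games.** For $u\in\mathbb F_q$, define the hiding game $G(\varphi,u)$ as follows. A message is read as $M$ assignments $v^1,\dots,v^M$. If $v^k$ satisfies the $k$-th clause for every $k$, then $S_m=\bigcap_kC_{v^k}$. Otherwise $S_m=\emptyset$. The label is $\ell(m)=C_{v^1}(u)$.

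The state does not need to store the message. It stores

- the step, $j$ and $b$;
- the $2f$ running sums that evaluate the current block's codeword at $u$ and at the first coordinate of $j$;
- a bit telling whether the current block has satisfied its clause so far; and
- a bit telling whether player 1 can still win.

The last bit is cleared when a block ends with its clause unsatisfied or with $j\notin C_{v^k}$, when the first block ends with $b=C_{v^1}(u)$, or when $j$ is named. The tables of $G(\varphi,u)$ can thus be written in time polynomial in $|\varphi|$. We include $(\varphi,u)$ in the description of the game.

The family consists of the games $G(\varphi,u)$ for which $\varphi$ has *at most one* satisfying assignment.

*Proof of Theorem 2.* If two blocks of $m$ differ, then $|S_m|<n\le g$. Hence $|S_m|>g$ only if $m$ repeats a satisfying assignment $v^*$. The game is therefore isolated. If $v^*$ exists, then $S^*=C_{v^*}$ and $\ell^*=C_{v^*}(u)$. If not, $m^*$ is arbitrary and $\operatorname{trim}_g(\cdot\,;S^*)=0$.

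Put $\delta=q^{2-f}$. Since $d=2q^{f+1}$ and $q^4\le d^\kappa$, we have $\delta=2q^3/d\le d^{\kappa-1}$ and $H\le q\le d^\kappa$.

*Item 1.* For $\tau\ge L+2$, Lemma 4(1) gives the exact value and an optimal rule, without reference to $v^*$. For $\tau=0$, the value is 0 and every rule is optimal.

For $1\le\tau\le L+1$, let $W=\{j:x_o(j)>\delta/q\}$. This set has fewer than $q^{f-1}$ points. Apply Lemma 5 and test each listed assignment against $\varphi$.

- If one satisfies $\varphi$, it is $v^*$. Lemma 4 then gives the exact value and an optimal rule.
- If none does, then $\operatorname{trim}_g(x_o;S^*)\le\delta$ by (2). By Lemma 4, $V_\tau^*(o)$ and all payoffs of the local game lie in $[0,\delta]$. We return 0 and an arbitrary rule.

*Item 2.* Suppose that such a procedure exists, and let $\varphi$ have exactly one satisfying assignment $v^*$. Let $p$ be the probability that the procedure chooses $C_{v^*}(u)$ in $G(\varphi,u)$. Lemma 4(4) and (3) give $(1-p)(1-\kappa/2)\le1-\kappa$, so $p\ge\kappa/2$.

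Run the procedure $q$ times for each $u$, and let $W$ collect the chosen actions. By (3), $W$ contains $C_{v^*}$ with probability at least $\frac12$. As $|W|\le q^2$, Lemma 5 then lists $v^*$.

On an arbitrary formula, do the same with a time limit, and accept only if a listed assignment satisfies it. This algorithm rejects all unsatisfiable formulas and accepts uniquely satisfiable ones with probability at least $\frac12$. By the theorem of Valiant and Vazirani [26], such a polynomial-time algorithm implies NP = RP. ∎

**Values versus value vectors.** At step 2 of a hiding game, after a given $b$, the value is a concave function $V(x)$ of $x\in\Delta(D)$. Safe re-solving uses supporting vectors of this function. Call $\nu\in\mathbb R^D$ an *$\alpha$-accurate value vector at $x$* if

$$\langle x,\nu\rangle\le V(x)+\alpha\qquad\text{and}\qquad\langle x',\nu\rangle\ge V(x')-\alpha\ \text{ for all }x'\in\Delta(D).$$

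**Corollary 1** (Proof in App. A.4). *In the family of Theorem 2, where values are computable within $d^{\kappa-1}$, no polynomial-time algorithm computes $\frac1{10}$-accurate value vectors for all $b$ and $x$, unless NP = RP.*

### 6.2 Oracle Access and Regularized Values

We now remove the complexity assumption, and also give the player the regularized values of [25]. For $\eta\in[0,1]$, let

$$V^\eta_\tau(o)=\max_{\sigma^1}\min_{\sigma^2}\ \mathbb E\Big[\sum_{t\ge\tau}\big(R_t-\eta\,\mathrm{KL}^1_t+\eta\,\mathrm{KL}^2_t\big)\Big].$$

Here strategies are behavioral, $R_t$ is the reward, and $\mathrm{KL}^i_t$ is the Kullback–Leibler divergence of player $i$'s current action distribution from the uniform one. Thus $V^0=V^*$. Using entropies instead only adds a known constant.

A *query* asks either for one entry of the reward table, or for $V^\eta_\tau(o)$ within $\delta$, for any $\eta$, $\tau$ and $o\in O_\tau$. Computation is free.

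**Theorem 3.** *Let $d$ be even, $0<\delta\le\epsilon\le\frac14$ and $d\delta/\epsilon\ge512$. There is a family of normalized zs-POSGs of width $d$, differing only in their final rewards and each equipped with valid answers to all queries, with the following property. If a randomized procedure for player 2 makes at most*

$$\tfrac14\cdot2^{\,d\delta/(512\epsilon)}$$

*queries before acting at step 1, then in some game of the family its exploitability is at least $\epsilon$, whatever it does afterwards.*

By Theorem 1 with $t=2$, the exponent is optimal up to the factor $\ln(1/\epsilon)$ and a constant factor in the exploitability.

*Proof.* Let $N=d/2$, $k=2\lfloor d\delta/(512\epsilon)\rfloor$ and $g=k/2$. Then $k\ge2$, and the query budget is at most $2^{k-2}$. Let $L$ be the least even integer with $2^{L/2}\ge2^kN^g/\delta$.

Draw a $k$-subset $S^*\subseteq D$, a label $\ell^*$ and a message $m^*$, independently and uniformly. Consider the hiding game with $S_m=\emptyset$ for $m\ne m^*$, with its reward multiplied by $4\epsilon$. The state records the whole play, so the dynamics do not depend on these draws.

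Relabeling actions maps any of these games to any other. Hence $V^\eta_0$ is the same in all of them, and we report it exactly. For $\tau\ge1$, we report $V^\eta_\tau(o)$ if it exceeds $\delta$, and 0 otherwise. This is valid because uniform play by player 1 ensures $V^\eta_\tau(o)\ge0$.

We claim that a fixed query, other than a value query at $\tau=0$, has a nonzero answer with probability at most $2^{-k}$.

*Reward queries.* An entry is nonzero only if its message is $m^*$, which has probability $2^{-L}$.

*Value queries with $\tau>L/2+2$.* If player 2 plays uniformly, the objective is at most the mass that $o$ gives to histories whose first $L/2$ bits agree with $m^*$. This mass has expectation $2^{-L/2}\le\delta2^{-k}$, and Markov's inequality applies.

*Value queries with $1\le\tau\le L/2+2$.* Fix $\sigma^1$. Let player 2 play uniformly, except that after the message $m^*$ he names the $g$ conditionally heaviest points of $S^*$. As in Lemma 4, the expected reward is at most $4\epsilon\operatorname{trim}_g(x_o;S^*)$. His divergence terms sum to $X=g\ln N\cdot\mathbf 1[m=m^*]$.

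Let $\mathsf P$ be the law of the play up to the end of the message, and let $\mathsf Q$ be that law when player 1 plays uniformly. By the chain rule, her divergence terms have expected sum $\mathrm{KL}(\mathsf P\|\mathsf Q)$. At least $L/2$ bits remain to be sent, so the Gibbs variational inequality gives

$$\mathbb E_{\mathsf P}[X]-\mathrm{KL}(\mathsf P\|\mathsf Q)\le\ln\mathbb E_{\mathsf Q}[e^X]\le N^g2^{-L/2}\le\delta/2 .$$

Therefore $V^\eta_\tau(o)\le4\epsilon\operatorname{trim}_g(x_o;S^*)+\delta/2$. By (2), with $\alpha=\delta/(8\epsilon)$, a nonzero answer requires more than $k/2$ points of $S^*$ to lie in a fixed set of size below $8\epsilon k/\delta\le N/16$. This has probability at most $\binom{k}{k/2}16^{-k/2}\le2^{-k}$, which proves the claim.

Finally, fix the procedure's random bits and run it within its budget, answering 0 to all the queries covered by the claim. This run does not depend on the game, so it chooses $\ell^*$ with probability at most $1/N\le\frac14$. The true run differs from it with probability at most $2^{k-2}2^{-k}=\frac14$. Hence, in some game of the family, the procedure chooses $\ell^*$ with probability at most $\frac12$. By Lemma 4(4), its exploitability there is at least $4\epsilon\cdot\frac12\cdot\frac12=\epsilon$. ∎

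## 7 Discussion

In zs-POSGs, efficiently turning values into strategies multiplies the value error by the width of the game. Theorem 1 achieves this factor at each step, and Theorems 2 and 3 show that it essentially cannot be avoided. Without public signals, the width grows exponentially with the elapsed time.

This explains the warning in [5]. In the games of Theorem 2, the computed $\hat V$ and $\hat V+\delta$ are valid lower and upper bounds on $V^*$ over the whole occupancy space. A heuristic search initialized with them, with any target gap of at least $\delta$, stops immediately, while safe play remains NP-hard. The vectors and strategies kept by later solvers [8, 12, 20] thus carry information that cannot in general be recovered efficiently from approximate values.

Some limits should be kept in mind. Theorem 1 needs an estimator that is accurate at every occupancy state it queries, including unreachable ones, whereas one run of heuristic search from $o_0$ is only guaranteed to be accurate at $o_0$. Its polynomial factor has not been optimized. The lower bounds concern worst-case errors, not independent zero-mean noise. Theorem 2 uses a randomized reduction and a promise family, and only Theorem 3 covers regularized values.

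It remains open whether the factor $\ln(1/\epsilon)$ in Theorem 1 is needed, and which natural classes of games admit an amplification factor smaller than their width.

## A Appendix

### A.1 Frames and Promises

*Proof of Lemma 1.* Player 2 knows $\theta$, so he can minimize separately for each of its values. Thus $\min_{\sigma^2}V_\tau(o(y),\sigma,\sigma^2)=\langle y,B_\sigma\rangle$, which gives the first claim.

As a function of the mixed strategy $\sigma$, $B_\sigma(\theta)$ is a minimum of finitely many linear functions. It is therefore continuous and concave, and the minimax theorem gives

$$\max_\sigma\min_{\theta\in I}\big(B_\sigma(\theta)-\nu(\theta)\big)=\min_{y\in\Delta(I)}\big(V_\tau^*(o(y))-\langle y,\nu\rangle\big).$$

The promise is attainable exactly when the left side is nonnegative. ∎

*Proof of Lemma 2.* Define $B_\sigma(\theta,a)$ like $B_\sigma(\theta)$, with player 2's first action fixed to $a$. It lies in $[0,1]$, is at least $B_\sigma(\theta)$, and is concave in the mixed strategy $\sigma$. If the behavioral form of $\sigma$ is $\beta$ followed by $\sigma'$, then

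$$B_\sigma(\theta,a)=r(c_\theta,\beta,a)+\sum_zp(z\mid\theta,a)B_{\sigma'}(\theta az).\tag{4}$$

Let $\Sigma(\beta)$ be the set of mixed strategies with first rule $\beta$. Applying Lemma 1 to the frame $I'$ and using (4),

$$F(\beta,y)=\max_{\sigma\in\Sigma(\beta)}\sum_{\theta,a}y_{\theta,a}\big(B_\sigma(\theta,a)-\nu(\theta)\big).\tag{5}$$

This gives the range of $F$ and its convexity in $y$. The first rule of a mixed strategy depends linearly on that strategy. Mixing maximizers of (5) for two rules therefore proves concavity in $\beta$.

For item 2, take the first rule of a strategy attaining $\nu$.

For item 3, apply the minimax theorem to (5) on the compact convex set $\Sigma(\beta)$. It yields $\sigma\in\Sigma(\beta)$ with $B_\sigma(\theta,a)\ge\nu(\theta)-6\epsilon$ for all $\theta,a$. Then $\mu=B_{\sigma'}$ satisfies (A) by (4), and (B) by Lemma 1. ∎

### A.2 Maximin Computation with Inexact Payoffs

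We use two classical results.

- **Isoperimetry** [18]. Let $\pi$ have a log-concave density on a convex body of Euclidean diameter $R$. If the body is partitioned into measurable sets $E_1,E_2,E_3$, then $\pi(E_3)\ge\frac{\operatorname{dist}(E_1,E_2)}{R}\min\{\pi(E_1),\pi(E_2)\}$.
- **Mixing** [22]. A finite lazy reversible Markov chain with conductance $\Phi$ and stationary law $\pi$ is within total variation $\rho$ of $\pi$, from any start, after $O(\Phi^{-2}\ln(1/(\rho\,\pi_{\min})))$ steps.

Below, Lipschitz constants refer to the $\infty$-norm. Divide $[0,1]^n$ into $J^n$ equal cubic cells, and let $\Gamma$ be the set of their centers. The following lemma is essentially due to Applegate and Kannan [1].

**Lemma 6.** *Let $U$ be convex and $J$-Lipschitz on $[0,1]^n$, and let $|\hat U-U|\le b$ on $\Gamma$. One can sample within total variation $\rho$ from the law proportional to $e^{-\hat U}$ on $\Gamma$, using $\mathrm{poly}(n,J,\ln(1/\rho))\,e^{O(b)}$ operations and evaluations of $\hat U$.*

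*Proof.* Use the lazy Metropolis chain that proposes each of the at most $2n$ neighbors with probability $1/(4n)$. Consider a set $A\subseteq\Gamma$ and the union of its cells. Apply isoperimetry to the density $e^{-U}$, with a separating layer whose thickness tends to zero. The integral of $e^{-U}$ over the facets between $A$ and its complement is then at least $n^{-1/2}$ times the smaller of the two masses.

On each cell, $U$ is within $\frac12$ of its value at the center. Summing over neighbors $z\in A$ and $z'\notin A$, we get

$$\sum_{z,z'}\min\{e^{-U(z)},e^{-U(z')}\}\ge\frac1{eJ\sqrt n}\min\Big\{\sum_{z\in A}e^{-U(z)},\sum_{z\notin A}e^{-U(z)}\Big\}.$$

Replacing $U$ by $\hat U$ loses a factor of at most $e^{2b}$. The conductance is therefore at least $e^{-2b-1}/(4Jn^{3/2})$. Since $\ln(1/\pi_{\min})\le n\ln J+J+2b$, the mixing bound concludes the proof. ∎

*Proof of Lemma 3.* Clip $\hat F$ to $[0,1]$, and set

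$$\rho=\frac\epsilon{12},\quad\Lambda=\frac{2d^2}\rho,\quad\lambda=\frac{2+d\ln(1/\rho)}\rho,\quad J=\lceil2\lambda\Lambda\rceil,\quad R=\Big\lceil\frac{\lambda\Lambda^2}\rho+\frac{\ln(2/\xi)}{\rho^2}\Big\rceil .$$

In rounds $t=1,\dots,R$, the two players draw $x_t$ and $y_t$, independently given the past. The output consists of the averages $\bar x$ and $\bar y$. We describe the minimizer. The maximizer does the same with losses $1-F$, and a player whose set is a point has nothing to do.

*Extending the losses to a cube.* Drop one coordinate of each simplex, so that $K=K^2$ becomes a convex body in $[0,1]^n$ with $n\le d$. Let $z^0$ be the point at which every simplex carries the uniform distribution. Define

$$\psi(z)=\max_j\,(1-z_j/z^0_j),\qquad\Pi(z)=\max\{0,\ 2-2(1-\psi(z))/\rho\},$$

where $j$ also ranges over the dropped coordinates. The function $\psi$ is convex and $d^2$-Lipschitz, and $\{\psi\le s\}=z^0+s(K-z^0)$ for $s\ge0$. Hence $\Pi$ is convex and $\Lambda$-Lipschitz. It vanishes on $\{\psi\le1-\rho\}$ and exceeds 1 on $\{\psi>1-\rho/2\}$.

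Let $l_t=\max\{F(x_t,\cdot),\Pi\}$ on $K$, and $l_t=\Pi$ outside $K$. This function is convex on the interior of $K$ and equals $\Pi$ on $\{\psi>1-\rho/2\}$. These two open sets cover $\mathbb R^n$, so $l_t$ is locally convex, hence convex. A convex function bounded above by $1+\Pi$ has no slope larger than $\Lambda$, so $l_t$ is $\Lambda$-Lipschitz.

Define $\hat l_t$ in the same way from $\hat F$. On the cube, both functions take values in $[0,\Lambda]$, and they differ by at most $\delta$.

*The draws.* Let $p_t$ be the law on $\Gamma$ proportional to $e^{-\hat U_t}$, where

$$\hat U_t=\lambda\Pi+\frac\lambda R\sum_{s<t}\hat l_s .$$

Its exact counterpart $U_t$ is convex and $J$-Lipschitz, and $|\hat U_t-U_t|\le\lambda\delta$. Using Lemma 6, draw $z_t$ within total variation $\rho$ of $p_t$. Set $y_t=z_t$ if $z_t\in K$, and $y_t=z^0$ otherwise. In both cases $F(x_t,y_t)\le l_t(z_t)$.

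Since $\lambda\delta=O(d\delta\ln(1/\epsilon)/\epsilon)$, the cost is as stated. All evaluation points have polynomial bit length, and the rounding of acceptance probabilities can be absorbed in the sampling error.

*The regret.* Let $Z_t=\sum_{z\in\Gamma}e^{-\hat U_t(z)}$. Hoeffding's lemma, applied to each ratio $Z_{t+1}/Z_t$, gives

$$\frac1R\sum_t\langle p_t,\hat l_t\rangle\le\frac1\lambda\ln\frac{Z_1}{Z_{R+1}}+\frac{\lambda\Lambda^2}{8R}.\tag{6}$$

We compare the two sums with integrals, at the cost of a factor $e^{1/2}$ each. Using $s^{n-1}\le e^{n(s-1)}$ and $\lambda/\rho\ge n$,

$$Z_1\le e^{1/2}J^n\operatorname{vol}(K)\Big(1+\int_1^\infty ns^{n-1}e^{-2\lambda(s-1)/\rho}\,ds\Big)\le2e^{1/2}J^n\operatorname{vol}(K).$$

For any $y\in K$, the set $(1-2\rho)y+\rho z^0+\rho K$ has volume $\rho^n\operatorname{vol}(K)$, and $\Pi$ vanishes on it. On this set, convexity in the second argument of $F$ and concavity in the first give $\frac1R\sum_tl_t\le F(\bar x,y)+2\rho$. Thus

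$$Z_{R+1}\ge e^{-1/2}J^n\rho^n\operatorname{vol}(K)\,e^{-\lambda(F(\bar x,y)+2\rho+\delta)}.$$

Substituting in (6), and using $\ln(2e)+n\ln(1/\rho)\le\lambda\rho$, we obtain for every outcome of the draws

$$\frac1R\sum_t\langle p_t,l_t\rangle\le\min_yF(\bar x,y)+4\rho+2\delta .$$

Given the past and $x_t$, the variable $F(x_t,y_t)$ lies in $[0,1]$ and has expectation at most $\langle p_t,l_t\rangle+\rho$. By the Azuma–Hoeffding inequality, with probability at least $1-\xi/2$,

$$\frac1R\sum_tF(x_t,y_t)\le\min_yF(\bar x,y)+6\rho+2\delta .$$

Symmetrically, with probability at least $1-\xi/2$, the same average is at least $\max_xF(x,\bar y)-6\rho-2\delta$. Together, these bound the gap by $12\rho+4\delta=\epsilon+4\delta$. ∎

### A.3 Hiding Games

*Proof of Lemma 4.*

1. From step $L+2$ on, only player 2 moves, and he learns nothing more. At each public history with $b\ne\ell(m)$, he minimizes the reward by removing the $H-\tau$ heaviest points of $E_h$. The other histories yield no reward.

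2. By completing $m^*$ whenever possible, player 1 obtains the stated sum. Conversely, fix any strategy of hers and apply item 1 at step $L+2$. Messages other than $m^*$ contribute nothing, since all their points can be named. The mass vector at a history $(b,m^*)$ is coordinatewise at most the one at its ancestor at step $\tau$, and different values of $b$ have different ancestors. Monotonicity of $\operatorname{trim}_g$ gives the equality. Superadditivity and monotonicity give the bound in terms of $x_o$. Sending the next bit of $m^*$ leaves the sum unchanged, so it is optimal.

3. Values are nonnegative. By item 2, choosing $b=\ell^*$ leads to value 0 from every occupancy state at step 1.

4. Let player 1 choose $j$ uniformly in $S^*$ and send $m^*$. All actions of player 2 are then independent of $j$. Given $b\ne\ell^*$, she wins with probability at least $1-g/|S^*|$, whereas the value of the game is 0. ∎

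### A.4 Explicit Games

*Proof of Lemma 5.* Since $|W|<q^{f-1}\le t^f$, linear algebra provides a nonzero polynomial $Q\in\mathbb F_q[Y_0,\dots,Y_{f-1}]$, of degree below $t$ in each variable, that vanishes at the last $f$ coordinates of every point of $W$. If $|C_v\cap W|>g$, the polynomial

$$Q\big(p_v(X),p_v(\omega X),\dots,p_v(\omega^{f-1}X)\big)$$

has more than $g$ roots and degree at most $fnt=g$. It is therefore zero.

The polynomial $X^{q-1}-\omega$ is irreducible over $\mathbb F_q$: any root $\chi$ satisfies $\chi^{q^i}=\omega^i\chi$, and so has $q-1$ conjugates. In the field $\mathbb F_q[X]/(X^{q-1}-\omega)$, we have $p_v(X)^{q^i}=p_v(\omega^iX)$. Hence $p_v$ is a root, in this field, of

$$Q\big(Z,Z^q,\dots,Z^{q^{f-1}}\big).$$

As $t\le q$, distinct monomials of $Q$ give distinct powers of $Z$. This univariate polynomial is thus nonzero, and its degree is below $q^f$.

Berlekamp's algorithm [3] finds its roots deterministically, in time polynomial in the degree, the characteristic and the extension degree. Here this is $\mathrm{poly}(N)$. Since $n\le q-1$, each root corresponds to at most one assignment $v$, and the condition $|C_v\cap W|>g$ is checked directly. ∎

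*Proof of Corollary 1.* Suppose that such an algorithm exists, and let $\varphi$ have a unique satisfying assignment $v^*$. Fix any $u$, and run the following for two different values of $b$, for at most $\log_2N$ rounds each. At least one of them differs from $\ell^*$, and for that one $V(x)=\operatorname{trim}_g(x;C_{v^*})$.

Start with $W=D$. While $|W|\ge10q$, compute a $\frac1{10}$-accurate vector $\nu$ at the uniform distribution on $W$, and delete from $W$ the points with $\nu_j<\frac12$.

Each round at least halves $W$. Indeed, the mean of $\nu$ over $W$ is at most $q/|W|+\frac1{10}\le\frac15$, while testing point masses shows that $\nu_j\ge-\frac1{10}$ for all $j$.

Each round deletes fewer than $3g$ points of $C_{v^*}$. Otherwise, the uniform distribution $x'$ on $3g$ deleted points of $C_{v^*}$ would have $V(x')=\frac23$ and $\langle x',\nu\rangle<\frac12$, contradicting the accuracy of $\nu$.

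The process therefore ends with $|W|<10q$ and, by (3), with $|W\cap C_{v^*}|>q-3g\log_2N>g$. Lemma 5 recovers $v^*$, and NP = RP follows as in Theorem 2. ∎
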